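# THE PRICE OF SECRECY: ACTIVE LEARNING FROM A LABELER WHO HIDES ITS ABSTENTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A labeler who is paid per label can prolong active learning by abstaining. In the Human-AI Substitution game of Yan & Zhang (2024), the learner discovers these abstentions one query at a time. We ask how much of the payment is due to this secrecy, by comparing with a labeler who must announce its abstentions in advance. We determine the largest possible gap, including its leading constant. If announced abstention can force at most $s$ labels, then secret abstention can force at most $(\frac{\ln 2}{2}+o(1))s^2$. For a class $\mathcal H$, secrecy multiplies the payment by at most $(1+o(1))\ln|\mathcal H|$. Both bounds are attained, and both are cases of one trade-off formula. It follows that the known guarantee for effective version space bisection has the optimal constant, and that a logarithmic saving available in classical exact learning is lost against a strategic labeler. Finally, we extend the sharp bounds to randomized learners.

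## 1 INTRODUCTION

An expert who is training its own replacement has a reason to teach slowly. Yan & Zhang (2024) model this with a labeler who may decline queries, provided that the target can still be identified. They show that abstention can raise the number of paid labels exponentially.

Such a labeler has two advantages: it withholds some labels, and the learner does not know which ones. The exponential example uses only the first. Its labeler refuses a fixed part of the pool, and could publish that part without losing the exponential gap. This suggests a question.

*What does the labeler gain by keeping its abstentions secret?*

**Why secrecy might matter:** Refused queries are free, so one might expect the gain to be small. However, the only way to find out that a label is available is to buy it. Moreover, the identifiability requirement ties the available labels to the target, so a list of them may itself be informative.

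### 1.1 ACTIVE LEARNING WITH A DISCLOSURE CLAUSE

Let $\mathcal X$ be a finite pool, and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have at least two members. We identify each hypothesis with its set of positive points. For $U\subseteq\mathcal X$, the hypotheses *identifiable from $U$* are

$$I(U)=\{h\in\mathcal H:\ h\cap U\ne h'\cap U\text{ for all }h'\in\mathcal H\setminus\{h\}\}.$$

**Setup of the two games:**

- The labeler knows the target $h^*\in\mathcal H$. The learner adaptively queries points, each at most once.
- A query $x$ is answered with $h^*(x)$, at cost 1, or refused with $\perp$, at cost 0.
- In the **secret game** of Yan & Zhang, the labeler decides as the queries arrive. It is *legal* if it always maintains $h^*\in I(\mathcal X\setminus A)$, where $A$ is the set of refused points.
- In the **announced game**, the labeler first publishes a set $U$ with $h^*\in I(U)$. It then answers exactly the queries in $U$.

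The two games permit the same sets of refusals. A small example shows that their costs can nevertheless be far apart.

**Proposition 1.1** (Secrecy can square the payment)**.** *For every $k\ge1$ there is a class on $2k^2$ points for which $4k$ labels suffice after any announcement, while every deterministic learner can be made to buy $k^2$ labels in the secret game.*

The proof is in Appendix A. The rest of the paper determines how large the gap can be.

## 2 THE MINIMAX COST OF SECRECY

### 2.1 THE VALUES OF THE TWO GAMES

In the secret game, the *effective version space* (E-VS) $E$ consists of the members of $I(\mathcal X\setminus A)$ that agree with all labels received. These are exactly the targets for which the history is legal. The set $E$ only shrinks, and the target is identified when $|E|=1$.

**Definition 2.1.** *The* secret cost $\mathrm{CC}(\mathcal H)$ *is the minimum, over deterministic learners, of the worst-case cost of identification in the secret game. The* announced cost $\mathrm{AC}(\mathcal H)$ *is the maximum, over $U$ with $I(U)\neq\emptyset$, of the least depth of a decision tree that queries points of $U$ and identifies every member of $I(U)$.*

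The first quantity is the game value $\mathrm{CC}(\mathcal H,\emptyset)$ of Yan & Zhang. Their *E-VS bisection algorithm* always queries a point that splits $E$ most evenly. They analyze it through the *global identification cost* $\mathrm{GIC}(\mathcal H)$. This is the least $t$ such that, for every $T:\mathcal X\to\{0,1,\perp\}$, some set of queries answered by $T$ costs at most $t$ and leaves $|E|\le1$. Their Theorem 3.4 gives

$$\mathrm{CC}(\mathcal H)\le \mathrm{GIC}(\mathcal H)\ln|\mathcal H|+1.\tag{1}$$

**Proposition 2.2.** $\max\{\log_2|\mathcal H|,\ \mathrm{GIC}(\mathcal H)\}\le \mathrm{AC}(\mathcal H)\le\mathrm{CC}(\mathcal H)$.

### 2.2 THE TRADE-OFF

For integers $1\le s\le N$, define

$$\lambda=\min\{s,\ \log_2(N/s)\},\qquad \Psi(s,N)=(\ln2)\,\lambda\Big(s-\frac\lambda2\Big).$$

**Theorem 2.3** (Main result)**.** *As $\lambda\to\infty$, uniformly in $s$ and $N$,*

$$\max\{\mathrm{CC}(\mathcal H):\ \mathrm{AC}(\mathcal H)\le s,\ |\mathcal H|\le N\}=(1+o(1))\,\Psi(s,N).$$

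The upper bound is Theorem 3.2, and the lower bound is Theorem 4.4.

**Corollary 2.4.**

1. *As $s\to\infty$, $\ \max\{\mathrm{CC}(\mathcal H):\mathrm{AC}(\mathcal H)\le s\}=(\frac{\ln2}{2}+o(1))s^2$.*
2. *As $N\to\infty$, $\ \max\{\mathrm{CC}(\mathcal H)/\mathrm{AC}(\mathcal H):|\mathcal H|\le N\}=(1+o(1))\ln N$.*
3. *There are classes with $\mathrm{GIC}(\mathcal H)\to\infty$ and $\mathrm{CC}(\mathcal H)=(1-o(1))\,\mathrm{GIC}(\mathcal H)\ln|\mathcal H|$.*

**Remark:** The third statement fails for a labeler who never abstains. The analogue of GIC is then the extended teaching dimension $d$. For $d\ge2$, some learner needs at most $2d\log_2|\mathcal H|/\log_2 d$ queries (Moshkov, 1982; Hegedűs, 1995). Against a strategic labeler, no learner can guarantee this saving, or even a better constant than in (1).

The proofs of Proposition 2.2 and Corollary 2.4 are in Appendix B.

## 3 E-VS BISECTION ALGORITHM ANALYSIS

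Together, (1) and Proposition 2.2 give $\mathrm{CC}\le(\ln 2)\mathrm{AC}^2+1$. To halve the constant, we observe that a decision tree has little capacity near its leaves. When the E-VS is large, a shallow tree must therefore make a good split early.

**Lemma 3.1.** *Suppose that a decision tree of depth at most $s$ identifies a set $G$ of $v\ge2$ hypotheses. Then some point queried in the tree splits $G$ into two parts, each of size at least*

$$\frac{v}{s+1-\log_2\big(v/(s+1)\big)}.$$

At every state of the secret game, the announcement $U=\mathcal X\setminus A$ supplies such a tree for $E$. The algorithm benefits from this tree without computing it.

**Theorem 3.2.** *If $\mathrm{AC}(\mathcal H)\le s\le N$ and $|\mathcal H|\le N$, then E-VS bisection buys at most $\Psi(s,N)+2s$ labels.*

Since $\Psi\ge\frac{\ln2}{2}\lambda s$, the term $2s$ is $o(\Psi)$. The proofs are in Appendix C.

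## 4 A MATCHING LOWER BOUND

Fix an even integer $r\ge20$. We construct a gadget with about $n$ hypotheses and three properties:

- After any announcement, it can be ruled out with about $r$ labels.
- After any announcement, a target inside it can be found with about $\log_2n$ labels.
- Under secret abstention, ruling it out takes about $r\ln n$ labels.

### 4.1 THE GADGET

Let $\nu$ be a large integer, let $n=2^\nu$, and let $m$ be the power of two in $[\nu^2,2\nu^2)$. Divide a set $Z$ of $n$ *keys* into $m$ equal *groups*, and write $\tau(\ell)$ for the group of key $\ell$. Each key $\ell$ owns a *block* of $r$ points,

$$B_\ell=\{\ell\}\times[r/2]\times\{0,1\}.$$

We say that these points also lie in group $\tau(\ell)$.

A *table* specifies:

- a cell $c(\tau,z)\in[r/2]$ for every group $\tau$ and key $z$;
- a tournament on the keys, that is, bits $y(\ell,z)=1-y(z,\ell)$ for $\ell\ne z$.

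The *footprint* of key $z$ has one point in every block except its own:

$$P_z=\{(\ell,\ c(\tau(\ell),z),\ y(\ell,z)):\ \ell\ne z\}.$$

The gadget is

$$\mathcal G_\nu=\{P_z\cup w:\ z\in Z,\ w\subseteq B_z\}.$$

We call $z$ a key of the hypothesis $P_z\cup w$.

**Remark:** Since $w$ is arbitrary, an announcement that makes $P_z\cup w$ identifiable must contain all of $B_z$. This block meets every other footprint, so it tests nearly the whole gadget. A secret labeler can instead sell one label from each group the learner tries, and refuse the rest of that group.

Call a set of points $Q$ *spread* if its points lie in distinct groups. A key is *fresh for $Q$* if its group contains no point of $Q$.

**Lemma 4.1.** *With probability tending to 1 as $\nu\to\infty$, a uniformly random table has the following properties.*

- **(T1)** *For all disjoint $O,W\subseteq Z$ with $|O|=\nu^2\le|W|$, there is $\ell\in O$ such that $y(\ell,\cdot)$ takes each value on at most $(\frac12+\frac1r)|W|$ keys of $W$.*
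- **(T2)** *Every spread set $Q$ with $|Q|\le(r-2)\ln n$ has a fresh key $z$ with $P_z\cap Q=\emptyset$.*

### 4.2 COMBINING GADGETS

Assume from now on that $\lambda$ is sufficiently large in terms of $r$. Put

$$g=\Big\lfloor\frac{s}{r+1}\Big\rfloor,\qquad \nu_j=\Big\lfloor\Big(1-\frac4r\Big)\min\{\lambda,\ s-jr\}\Big\rfloor,\qquad n_j=2^{\nu_j}\quad(1\le j\le g).$$

Place $\mathcal G_{\nu_1},\dots,\mathcal G_{\nu_g}$ on disjoint pools, using tables that satisfy (T1) and (T2). Let $\mathcal H$ consist of all their hypotheses together with the empty hypothesis $\emptyset$. The sizes taper because the announced learner reaches the later gadgets with less budget left.

**Lemma 4.2.** *As $\lambda\to\infty$, we have $\min_j\nu_j\to\infty$. For large $\lambda$, we have $|\mathcal H|\le N$ and*

$$r\sum_{j=1}^g\ln n_j\ge(1-8/r)\,\Psi(s,N).$$

**Lemma 4.3.** *After any announcement, a target known to lie in gadget $j$ can be identified with at most $\nu_j/(1-4/r)$ labels.*

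**Theorem 4.4.** *The class $\mathcal H$ satisfies $\mathrm{AC}(\mathcal H)\le s$ and $\mathrm{CC}(\mathcal H)\ge(1-11/r)\,\Psi(s,N)$.*

Since $r$ can be arbitrarily large, this completes Theorem 2.3. The proofs are in Appendix D.

## 5 EXTENSION TO RANDOMIZED LEARNERS

A random point of a gadget is positive for a given footprint with probability about $1/r$. One might therefore hope to test a gadget with $O(r)$ random labels. The labeler can prevent this by refusing the positive points and hiding those refusals among random ones.

Consider randomized learners that output the target with probability at least $1-\delta$, for every target and every legal labeler. The target is fixed before play, and the labeler does not see the learner's coins. Let $\mathrm R_\delta(\mathcal H)$ be the least worst-case expected cost of such a learner.

Running E-VS bisection with probability $1-\delta$, and otherwise stopping at once, gives $\mathrm R_\delta\le(1-\delta)(\Psi+2s)$. In the worst case, this is all that randomness achieves.

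**Theorem 5.1.** *The tables in Section 4 can be chosen so that, for all $\delta\in[0,1)$,*

$$\mathrm R_\delta(\mathcal H)\ge(1-\delta-15/r)\,\Psi(s,N).$$

*Hence, as $\lambda\to\infty$, the largest value of $\mathrm R_\delta$ over classes with $\mathrm{AC}\le s$ and at most $N$ hypotheses is $(1-\delta+o(1))\Psi(s,N)$.*

The proof is in Appendix E.

## 6 RELATED WORKS

**Strategic Labeler:** The closest work is Yan & Zhang (2024). The secret game, the E-VS, GIC and the bisection algorithm are theirs, as is the observation that abstention can reveal information. We add the announced game, the sharper analysis and the matching lower bounds.

**Abstaining Labeler:** Angluin & Slonim (1994) and Angluin et al. (1997) study membership queries with random and malicious omissions. Yan et al. (2016) and Huang et al. (2016) study labelers who abstain out of uncertainty. The star number of Hanneke & Yang (2015) measures the worst sub-pool, as AC does, but it does not restrict the target to be identifiable there.

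**Greedy Decision Trees:** Arkin et al. (1998) prove a logarithmic approximation ratio for greedy splitting. Bshouty & Makhoul (2018) bound the greedy depth by $(\ln2)(d+1)D$, where $D$ is the optimal depth and $d\le D$ is the extended teaching dimension. Lemma 3.1 refines the standard majority-answer argument behind such bounds.

**Lower Bound Techniques:** Our blocks are in the spirit of the partition systems of Feige (1998), in which one partition covers cheaply while parts of different partitions do not. Placing hard instances on disjoint pools beside a zero concept is a familiar device. So is coupling two runs until a hidden region is queried. Both appear in Arunachalam et al. (2026). The new ingredient here is the use of identifiability to force a whole partition into an announcement, while a secret labeler keeps such partitions out of the learner's reach.

## 7 DISCUSSION

A disclosure clause leaves the labeler free to refuse the same examples as before. Even so, it can reduce the payment to the order of its square root, and Theorem 2.3 gives the largest possible reduction.

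**Limitations/Future Work:** We determine leading terms only. The extremal classes are built from random tables, and the gap for natural families such as halfspaces remains open. Theorem 5.1 uses a labeler who reacts to the order of the queries, as the game allows. We do not know whether the same constant holds against randomized learners when the labeler must fix a secret set of refusals in advance.

## A PROOFS FOR SECTION 1

We repeatedly use the following fact: any $v$ candidates from $I(U)$ can be told apart with at most $v-1$ queries in $U$. Indeed, any two of them differ on $U$, so each query can eliminate one.

**Proof of Proposition 1.1.** Arrange the pool in $k$ rows, each consisting of $k$ pairs of points. A hypothesis is a subset of one row that meets every pair in that row.

*Announced game.* Call a row *open* if $U$ contains one of its pairs. In any other row, choose a point outside $U$ from each pair. An identifiable hypothesis of that row cannot contain the partner of a chosen point $x$, since toggling $x$ would then give another hypothesis with the same restriction to $U$. It must therefore be the set of chosen points. So each such row has at most one identifiable hypothesis.

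The learner queries one available pair in each open row, at total cost at most $2k$. If a positive label appears, it queries all available points of that row. Otherwise the target is not in an open row, and at most $k$ candidates remain. In both cases the total cost is at most $4k$.

*Secret game.* Until every pair has been touched, answer 0 to the first query in a pair and refuse the second.

Suppose that some row has an untouched pair. In that row, take the point not labeled 0 from each touched pair, and any nonempty subset of each untouched pair. The resulting hypothesis agrees with all labels. It has a positive point outside $A$, which determines its row. Its values on $A$ are then forced by the zeros on the partner points. It therefore belongs to $E$, and so $|E|\ge3$.

Thus the learner must touch all $k^2$ pairs. Immediately after the last of these labels, take the point not labeled 0 from each pair in the row just queried. One of these points is unqueried, so the same argument places this hypothesis in $E$. The entire history is legal for this target. ∎

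## B PROOFS FOR SECTION 2

**Proof of Proposition 2.2.** Taking $U=\mathcal X$ gives $\mathrm{AC}\ge\log_2|\mathcal H|$. A learner who knows $U$ can simulate a learner for the secret game, supplying the refusals itself. Hence $\mathrm{AC}\le\mathrm{CC}$.

Given $T$, let $U=\{x:T(x)\ne\perp\}$, and query all of $\mathcal X\setminus U$ for free. Now $E=I(U)$. If this set is nonempty, follow its optimal decision tree using the answers of $T$. At most one hypothesis agrees with the whole path, so $\mathrm{GIC}\le\mathrm{AC}$. ∎

**Proof of Corollary 2.4.** For item 1, take $N=s2^s$. Then $\lambda=s$, and the constraint $|\mathcal H|\le N$ is automatic by Proposition 2.2.

For item 2, Theorem 3.2 with $s=\mathrm{AC}(\mathcal H)<N$ gives $\mathrm{CC}/\mathrm{AC}\le\ln N+2$. Conversely, take $s=\lceil(\log_2N)^2\rceil$. Then $\lambda=(1-o(1))\log_2N=o(s)$, so Theorem 2.3 gives classes with $\mathrm{AC}\le s$, $|\mathcal H|\le N$ and $\mathrm{CC}\ge(1-o(1))s\ln N$.

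These classes also prove item 3. They satisfy $\mathrm{GIC}\cdot\ln|\mathcal H|\le s\ln N$, while (1) gives the matching upper bound and forces $\mathrm{GIC}\ge(1-o(1))s$. ∎

## C PROOFS FOR SECTION 3

**Proof of Lemma 3.1.** Each point queried in the tree splits $G$ into two parts. Let $b$ be the largest size of a smaller part, so that $1\le b\le v/2\le2^{s-1}$.

Follow the path that answers each query with its majority label in $G$. At most one member of $G$ reaches the end. At most $b$ members leave at the $i$-th node. Those that leave are identified by a subtree of depth at most $s-i$, so they also number at most $2^{s-i}$. With $k=\lceil\log_2b\rceil$,

$$v\le1+\sum_{j=0}^{s-1}\min\{b,2^j\}=2^k+b(s-k).$$

Since $2^\theta\le1+\theta$ on $[0,1]$, we have $2^k\le b(1+k-\log_2b)$. Hence

$$v\le b(s+1-\log_2b).$$

In particular, $b\ge v/(s+1)$. Substituting this bound into the logarithm proves the lemma. ∎

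**Proof of Theorem 3.2.** At a state with $|E|\ge2$, put $u=\log_2(|E|/(s+1))$. Since $|E|\le\min\{N,2^s\}$, we have $u\le\lambda$.

The set $E$ lies in $I(\mathcal X\setminus A)$, so a tree of depth at most $s$ on $\mathcal X\setminus A$ identifies it. The point given by Lemma 3.1 is unqueried, because labeled points do not split $E$. Thus any label bought by bisection multiplies $|E|$ by at most $1-1/(s+1-u)$. The new value $u'$ satisfies

$$u-u'\ge\frac1{(s+1-u)\ln2}.$$

A refusal does not increase $u$.

Let $\Phi(u)=(\ln2)\big((s+1)u-u^2/2\big)$. This function is concave, increases for $u\le s+1$, and vanishes at 0. Each label lowers it by at least $\Phi'(u)(u-u')\ge1$. So at most $\Phi(\lambda)+1$ labels are bought at states with $u\ge0$.

Once $u<0$, we have $|E|\le s$, and at most $s-1$ more labels are bought. The total is at most

$$\Phi(\lambda)+s=\Psi+\lambda\ln2+s\le\Psi+2s.\qquad∎$$

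## D PROOFS FOR SECTION 4

### D.1 THE TABLES AND THE PARAMETERS

**Lemma D.1.** *Fix a spread set $Q$. For a uniformly random table, the events $\{x\in P_z\}$, with $x\in Q$ and $z$ fresh for $Q$, are mutually independent and have probability $1/r$.*

*Proof.* For $x=(\ell,i,b)$, the event says that $c(\tau(\ell),z)=i$ and $y(\ell,z)=b$. Different events use different cell entries, because $Q$ is spread. They also use different tournament edges $\{\ell,z\}$, because $z$ is fresh and $\ell$ is not. ∎

**Proof of Lemma 4.1.** For (T1), fix $O$ and $W$ with $|W|=w\ge\nu^2$. The bits between them are independent. By Hoeffding's inequality, all $\ell\in O$ fail with probability at most

$$\big(2e^{-2w/r^2}\big)^{\nu^2}\le\big(2e^{-2\nu^2/r^2}\big)^w.$$

There are at most $n^{2w}$ such pairs $(O,W)$, and $\sum_{w\ge1}(2n^2e^{-2\nu^2/r^2})^w\to0$.

For (T2), fix $Q$. Since $m\ge\nu^2$ and $|Q|=O_r(\nu)$, at least $n/2$ keys are fresh when $\nu$ is large. By Lemma D.1, their footprints avoid $Q$ independently, each with probability

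$$(1-1/r)^{|Q|}\ge e^{-|Q|/(r-1)}\ge n^{-1+1/(r-1)}.$$

So none avoids $Q$ with probability at most $\exp(-n^{1/(r-1)}/2)$. A union bound over the $\exp(O_r(\nu^2))$ choices of $Q$ finishes the proof. ∎

**Proof of Lemma 4.2.** We may assume $s\ge\lambda\ge2r^2$. Let $f(x)=\min\{\lambda,s-x\}$. For $j\le g$ we have $f(jr)\ge\lambda/(r+1)\ge r$. This proves the first claim and gives $\nu_j\ge(1-5/r)f(jr)$. Also,

$$|\mathcal H|\le1+g\,2^{(1-4/r)\lambda+r}\le1+g2^\lambda\le s2^\lambda\le N.$$

Put $J=\int_0^sf=\lambda(s-\lambda/2)$, so that $\Psi=J\ln2$ and $J\ge\lambda s/2$. The function $f$ is nonincreasing, and $s-s/(r+1)\le(g+1)r\le s$. Therefore

$$r\sum_{j=1}^gf(jr)\ge\int_r^{(g+1)r}f\ \ge\ J-\lambda r-\frac{\lambda s}{r+1}\ \ge\ (1-3/r)J.$$

Multiplying by $(1-5/r)\ln2$ gives the last claim. ∎

### D.2 THE ANNOUNCED GAME

Fix an announcement $U$, and let $Z_j(U)$ be the set of keys $z$ of gadget $j$ with $B_z\subseteq U$. For a hypothesis of gadget $j$,

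$$P_z\cup w\in I(U)\quad\Longrightarrow\quad z\in Z_j(U).\tag{2}$$

Otherwise, toggling a point of $B_z\setminus U$ would give another hypothesis with the same restriction to $U$.

Below, to *read* a block means to query its $r$ points. Labels that are already known are reused.

**Proof of Lemma 4.3.** We drop the index $j$ and fix a key $z^*$ of the target. By (2), $z^*\in Z(U)$.

**Stage 1: reducing to fewer than $m\nu^2$ keys.** If $|Z(U)|<m\nu^2$, put $C=Z(U)$ and go to Stage 2. Otherwise, some group $\tau$ contains a set $O$ of $\nu^2$ keys of $Z(U)$. Read $B_{\ell_0}$ for one $\ell_0\in O$.

If the block does not have exactly one positive point, then $z^*=\ell_0$, and we put $W=\emptyset$. If its only positive point is $(\ell_0,i,b)$, put

$$W=\{z\in Z(U)\setminus O:\ c(\tau,z)=i\}.$$

In both cases $z^*\in O\cup W$.

While $|W|\ge\nu^2$, take $\ell\in O$ from (T1) and query $(\ell,i,1)$, which lies in $U$. Every hypothesis with a key $z\in W$ gives this point the label $y(\ell,z)$. Remove from $W$ the keys that disagree with the answer. This preserves $z^*\in O\cup W$.

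Each iteration lowers $\log_2|W|$ by at least $\kappa=1-\log_2(1+2/r)$, and $1-3/r\le\kappa\le1$. Every iteration starts with $|W|\ge2$. So the number of iterations is at most

$$1+\frac{\nu-1}{\kappa}\le\frac{\nu}{1-3/r}.$$

At the end, put $C=O\cup W$, which has fewer than $2\nu^2$ keys.

**Stage 2: reducing to at most seven keys.** We claim that some $\ell\in C$ has each value of $y(\ell,\cdot)$ on at most $3|C|/4$ other keys of $C$.

Let $K_b$ be the set of $\ell\in C$ that violate this for the value $b$, and suppose that it is nonempty. By averaging in the tournament on $K_b$, some $\ell\in K_b$ has the value $1-b$ on at least $(|K_b|-1)/2$ keys. Thus

$$\frac{3|C|}4+\frac{|K_b|-1}2<|C|-1,$$

which gives $|K_b|<|C|/2$. Hence $K_0\cup K_1\neq C$, proving the claim.

While $|C|\ge8$, read the block of such an $\ell$. Keep $\ell$ and the other keys whose footprints agree with the answers. This keeps $z^*$. The other surviving keys share one value of $y(\ell,\cdot)$, so at most $3|C|/4+1\le7|C|/8$ keys remain. Since initially $|C|<2\nu^4$, this stage costs $O_r(\log\nu)$.

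Finally, at most $7\cdot2^r$ candidates from $I(U)$ remain, and we eliminate them one at a time. The total cost is at most $\nu/(1-3/r)+O_r(\log\nu)$, which is at most $\nu/(1-4/r)$ for large $\nu$. ∎

### D.3 MAIN RESULT

We record two facts about any set $U\subseteq\mathcal X$.

- **(I1)** If $U$ contains two blocks from every gadget, then $\emptyset\in I(U)$. Indeed, every other hypothesis meets all but at most one block of its gadget.
- **(I2)** If $B_z\subseteq U$, then $P_z\cup B_z\in I(U)$. Indeed, no other hypothesis contains $B_z$.

Note that every group has $n/m\ge2$ blocks.

**Proof of Theorem 4.4.** *Announced game.* For $j=1,\dots,g$ in order, read one block $B_\ell$ with $\ell\in Z_j(U)$. If $Z_j(U)$ is empty, skip the gadget, since by (2) it cannot contain the target. Stop after the first block with a positive label.

If this block is in gadget $j$, then the target lies in that gadget. By Lemma 4.3, the total cost is at most $jr+\nu_j/(1-4/r)\le s$.

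Suppose instead that no positive label appears. An all-zero block $B_\ell$ eliminates every hypothesis of its gadget except $P_\ell$. So at most $g+1$ candidates remain, including $\emptyset$. The total cost is at most $gr+g\le s$.

*Secret game.* Call a query an *opening* if it is the first query in its group. Let $k_j=\lfloor(r-2)\ln n_j\rfloor$, and take the target $\emptyset$. In the first $k_j$ groups opened in gadget $j$, the labeler refuses every query except the opening. It answers all other queries with 0.

Gadget $j$ has more than $k_j$ groups, so one of its groups has no refusals. The labeler is therefore legal by (I1).

Suppose that fewer than $k_j$ groups have been opened in some gadget $j$. The labeled points of that gadget form a spread set $Q$. By (T2), some fresh key $z$ has $P_z\cap Q=\emptyset$. Its block is unqueried, so $P_z\cup B_z$ agrees with all labels, and it belongs to $E$ by (I2). Since also $\emptyset\in E$, the game is not over.

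Every opening is paid for. By Lemma 4.2,

$$\mathrm{CC}(\mathcal H)\ge\sum_jk_j\ge(r-3)\sum_j\ln n_j\ge(1-11/r)\Psi.\qquad∎$$

## E PROOFS FOR SECTION 5

### E.1 A THIRD PROPERTY OF RANDOM TABLES

For one gadget, set

$$p=r^{-3},\qquad M=\lfloor(1-2/r)r^3\ln n\rfloor,\qquad t=(r-1)M,\qquad \Lambda=n^{1-1/r}.$$

For large $\nu$,

$$(1-p)^{-M}\le\Lambda,\qquad \Pr[\mathrm{Bin}(t,1/r)\ge M]\le\frac1n,\qquad p(t-M)\ge(r-5)\ln n.\tag{3}$$

The first inequality uses $-\ln(1-p)\le p/(1-p)$ and $(1-1/r)(1-p)\ge1-2/r$. For the second, Hoeffding's inequality gives the bound $e^{-2M^2/(r^2t)}\le e^{-2M/r^3}$. The third follows from $t-M=(r-2)M$.

A *probe* consists of an integer $0\le k<t$, points $x_1,\dots,x_{k+1}$ in distinct groups, and answers $a\in\{0,\perp\}^k$. If $a$ has $k_0$ zeros, put

$$\rho(a)=p^{k_0}(1-p)^{k-k_0},\qquad \mu(a)=\Big(1-\frac1r\Big)^{k_0}\Big(1-\frac1r+\frac1{r(1-p)}\Big)^{k-k_0}.$$

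For each $k$, the binomial theorem gives

$$\sum_a\rho(a)=\sum_a\rho(a)\mu(a)=1.\tag{4}$$

For a key $z$ that is fresh for $\{x_1,\dots,x_k\}$, let $u(z)=|P_z\cap\{x_1,\dots,x_k\}|$ and

$$L(z)=\begin{cases}0&\text{if }x_i\in P_z\text{ and }a_i=0\text{ for some }i\le k,\\(1-p)^{-u(z)}&\text{otherwise.}\end{cases}$$

The probe *exposes* such a key if $u(z)=M$, or if $u(z)<M$ and $z$ lies in the group of $x_{k+1}$.

**Lemma E.1.** *With probability tending to 1 as $\nu\to\infty$, a uniformly random table satisfies, for every probe,*

$$\sum_{z\text{ exposed}}L(z)\le\frac{2n}{m}\mu(a)+\nu^3\Lambda.\tag{T3}$$

*Proof.* Fix a probe, and let $Y_z=L(z)\mathbb 1[z\text{ is exposed}]$ for each fresh key $z$. By Lemma D.1, these variables are independent, $\mathbb E L(z)=\mu(a)$, and $u(z)\sim\mathrm{Bin}(k,1/r)$. By (3), we have $0\le Y_z\le\Lambda$ and $\Pr[u(z)=M]\le1/n$. Hence

$$\sum_z\mathbb EY_z\le\frac nm\mu(a)+\Lambda.$$

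Using $e^v\le1+2v$ on $[0,1]$,

$$\mathbb E\exp\Big(\sum_zY_z/\Lambda\Big)\le\exp\Big(\frac{2n\mu(a)}{m\Lambda}+2\Big).$$

By Markov's inequality, (T3) fails for this probe with probability at most $e^{2-\nu^3}$. There are at most $t(2rn)^t=\exp(O_r(\nu^2))$ probes, so a union bound applies. ∎

### E.2 MAIN RESULT

**Proof of Theorem 5.1.** Choose every table to satisfy (T1), (T2) and (T3). Fix a learner with error probability at most $\delta$. We may assume $\delta<1-15/r$.

**The labeler.** Independently for each gadget $j$, draw a uniform key $z_j$, and call its group the *home group*. A query $x$ in gadget $j$ is handled as follows.

- If $x$ is in the home group, give its true label.
- If $x$ is an opening of another group and $x\notin P_{z_j}$, toss a fresh coin. Answer 0 with probability $p$, and refuse otherwise.
- Refuse every other query.

We use this rule with the targets $\emptyset$ and $h_j=P_{z_j}\cup B_{z_j}$, for $1\le j\le g$. For each of them, all labels given are true. No point of a home group is refused, so the rule is legal by (I1) and (I2).

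The learner's guarantees hold for every choice of the keys, and hence on average over them. All probabilities below refer to the run with target $\emptyset$.

**Step 1: the learner must open the home groups.** Let $F_j$ be the event that the home group of gadget $j$ is opened. Let $q_j$ be the probability that the output is $h_j$, so that $\sum_jq_j\le1$. With the same keys and coins, the runs for $\emptyset$ and $h_j$ coincide unless $F_j$ occurs. Correctness on $h_j$ therefore gives

$$\Pr[F_j]\ge1-\delta-q_j.\tag{5}$$

**Step 2: early exposure is unlikely.** Fix a gadget $j$, with its parameters $n,m,\nu,M,t$. For $0\le k<t$, let $D_k$ be the event that all of the following hold:

- the learner makes at least $k+1$ openings in this gadget;
- $z_j$ is fresh for the first $k$ of them;
- $z_j$ is exposed by the probe formed by the first $k+1$ openings and the first $k$ answers.

Condition on the learner's coins, and on the keys and coin sequences of the other gadgets. Until the home group is opened, every query in gadget $j$ other than an opening is refused. So an answer sequence $a\in\{0,\perp\}^k$ determines the openings $x_1,\dots,x_{k+1}$, or determines that the learner stops sooner.

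Given $z_j=z$, with $z$ fresh for $\{x_1,\dots,x_k\}$, the answers equal $a$ with probability $\rho(a)L(z)$. Indeed, an opening outside $P_z$ contributes a factor $p$ or $1-p$, and an opening in $P_z$ is refused with certainty. By (T3) and (4),

$$\Pr[D_k]\le\frac1n\sum_a\rho(a)\Big(\frac{2n}m\mu(a)+\nu^3\Lambda\Big)=\frac2m+\nu^3n^{-1/r}.$$

Let $D=\bigcup_{k<t}D_k$. Since $t=O_r(\nu)$ and $m\ge\nu^2$, we get $\Pr[D]\le1/r$ for large $\nu$.

**Step 3: opening a home group is expensive.** Suppose that $F_j$ occurs and $D$ does not. Let the home group be opened by the $K$-th opening in the gadget. Let $u_k$ count the points of $P_{z_j}$ among the first $k$ openings.

For $k<\min\{K,t\}$, the failure of $D_k$ gives $u_k\ne M$. The sequence starts at 0 and increases by at most one at each step, so $u_k<M$ for all these $k$. If $K\le t$, then $D_{K-1}$ would occur. Hence $K>t$ and $u_t\le M$. The labeler has therefore tossed at least $t-M$ coins in gadget $j$.

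Given the past, each toss produces a paid label with probability $p$. By (3) and (5), the expected cost in gadget $j$ is at least

$$p(t-M)\Pr[F_j\setminus D]\ \ge\ (r-5)(\ln n_j)\Big(1-\delta-\frac1r-q_j\Big).$$

**Step 4: summing over gadgets.** Lemma 4.2 gives $(r-5)\sum_j\ln n_j\ge(1-13/r)\Psi$. Since $\nu_j\le\lambda$ and $s\ge2r^2$,

$$(r-5)\sum_jq_j\ln n_j\le r\lambda\ln2\le\Psi/r.$$

The expected cost is therefore at least

$$\Big(1-\delta-\frac1r\Big)\Big(1-\frac{13}r\Big)\Psi-\frac\Psi r\ \ge\ \Big(1-\delta-\frac{15}r\Big)\Psi.\qquad∎$$
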